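# The Price of the Stabilizing Channel in H∞ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract**— Apkarian and Noll maintain internal stability in nonsmooth H∞ synthesis by adding to the objective a stabilizing channel with a small weight $\varepsilon$. We ask how much this raises the optimal value. For every stabilizable and detectable plant with positive optimal value, and controllers of unrestricted order, the increase is $O(\varepsilon^{1/(2r-1)})$. The integer $r$ measures the singularity of the plant on the imaginary axis and at infinity; if $r=0$, there is no increase for small $\varepsilon$. For $r\ge2$ the exponent improves to $1/r$ or $1/(r-1)$, unless two lower bounds for the optimal value are both tight. Single-loop examples show that all three exponents are sharp. Controllers of the plant order $n$ achieve an exponent of at least $1/(8n)$. For static controllers, in contrast, we construct single-input plants whose exponent is exponentially small in $n$.

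**Index Terms**— H∞ synthesis, internal stability, singular control problems, exact penalty, controller fragility, static output feedback.

## I. INTRODUCTION

In this paper we study a device by which Apkarian and Noll [1, Sec. VII-B] turn H∞ synthesis into an unconstrained program. A bounded performance channel $T(K)$ does not always keep the closed-loop poles away from the imaginary axis. They therefore introduce a second channel, $S(K)=C_2(sI-A-B_2KC_2)^{-1}B_2$ for static $K$, and either impose $\|S(K)\|_\infty\le M$ or solve

$$\min_K\ \max\{\|T(K)\|_\infty,\ \varepsilon\|S(K)\|_\infty\} \tag{1}$$

with a small $\varepsilon>0$. A similar barrier is used in [2]. How small must $\varepsilon$ be if at most $\eta$ is to be lost in performance?

The question has a meaning beyond the algorithm. By the small gain theorem, $1/\|S(K)\|_\infty$ is the stability margin against stable additive perturbations of the controller. We are thus asking how fragile, in the spirit of [3], a near-optimal controller has to be.

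The issue arises in singular problems, whose qualitative theory is classical. Zeros on the axis and at infinity are treated by roll-off constructions and boundary interpolation in [4]–[6]. The infimum is characterized without assumptions on zeros in [7], [8]. The cost can stay finite at the boundary of the stabilizing set [9], and two-disk problems such as (1) have a duality theory [10]. For a fixed controller order, semialgebraic geometry yields some power of $\varepsilon$. General error bounds for linear matrix inequalities, however, have exponents that deteriorate exponentially with the singularity degree [11]. We know of no sharp rate for (1), even for single-loop plants.

We show that one family of near-optimal controllers bounds every additional channel, with an exponent linear in the order of the singularity. The construction modifies a limiting closed loop at two frequency scales, $\eta$ and $\eta^2$, and our lower bounds show that the resulting exponent cannot be improved. Besides roll-off, we borrow the description of contractive completions in [12] and the Lipschitz continuity of matrix square roots [13]. Our static example uses repeated squaring, as in Khachiyan's example in semidefinite programming (see [14]). Static feedback stability conditions are also used to encode constraints in the recent hardness proofs [15], [16].

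Section II formulates the problem, and Section III provides three lemmas. Section IV constructs the controllers, and Section V proves the lower bounds. Section VI treats static controllers.

## NOTATION

Let $\mathbb I=j\mathbb R\cup\{\infty\}$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for its supremum over $\mathbb I$. A rational matrix is *weakly stable* if it has no pole in $\operatorname{Re}s>0$, and *stable* if it also has none on $\mathbb I$.

For rational $P$, let $P^+$ be the rational matrix that equals the Moore–Penrose inverse of $P$ at all but finitely many points of $\mathbb I$. The local coordinate at $\zeta\in\mathbb I$ is $s_\zeta=s-\zeta$, or $s_\zeta=1/s$ if $\zeta=\infty$. On $\mathbb I$ we write $s_\zeta=jt$.

Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on the plant and its channels, but not on $\eta$, $\varepsilon$, the frequency or the controller. Estimates are for small $\eta,\varepsilon>0$.

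## II. H∞ SYNTHESIS WITH A STABILIZING CHANNEL

Consider a real plant of order $n\ge1$,

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,$$

with transfer blocks $P_{11},P_{12},P_{21},P_{22}$. Controllers $u=K(s)y$ are real, proper and of finite order. With $R(K)=K(I-P_{22}K)^{-1}$, put

$$T(K)=P_{11}+P_{12}R(K)P_{21},\qquad \gamma^*=\inf_K\|T(K)\|_\infty .$$

All infima over $K$ are over internally stabilizing controllers. **Throughout, $(A,B_2)$ is stabilizable, $(C_2,A)$ is detectable, and $\gamma^*>0$.** We make no rank assumptions.

An *auxiliary channel* is given by a further input and a further output of the same state equations. Its closed loop is

$$S(K)=P'_{11}+P'_{12}R(K)P'_{21}.$$

*Example 1. The stabilizing channel.* Taking all three blocks equal to $P_{22}$ gives $S(K)=P_{22}(I-KP_{22})^{-1}$. For static $K$ this is the channel of [1]. For dynamic $K$ we use the same transfer matrix, which does not depend on the realization of $K$.

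*Example 2. Other channels.* The sensitivity $(I-P_{22}K)^{-1}$ and the noise amplification $R(K)$ are auxiliary channels. So is any second performance channel.

Define the trade-off function and the price by

$$M(\eta)=\inf\{\|S(K)\|_\infty:\ \|T(K)\|_\infty\le\gamma^*+\eta\},$$

$$\pi(\varepsilon)=\inf_K\max\{\|T(K)\|_\infty,\varepsilon\|S(K)\|_\infty\}-\gamma^* .$$

If $\varepsilon M(\eta)<\gamma^*$, then $\pi(\varepsilon)\le\eta$. If $\pi(\varepsilon)<\eta$, then $\varepsilon M(\eta)\le\gamma^*+\eta$. Hence, for $a>0$,

$$M\lesssim\eta^{-a}\ \Rightarrow\ \pi\lesssim\varepsilon^{1/a},\qquad M\gtrsim\eta^{-a}\ \Rightarrow\ \pi\gtrsim\varepsilon^{1/a}. \tag{2}$$

If $M$ is bounded, then $\pi(\varepsilon)=0$ for small $\varepsilon$. It therefore suffices to study $M$.

We use two standard facts.

**(Y)** *Youla parametrization* [17, Ch. 12]. There are real rational $R_0,\Theta,\tilde\Theta$, the last two invertible as rational matrices, such that the stabilizing controllers correspond to $R(K)=R_0+\Theta Q\tilde\Theta$ with $Q$ real and stable. The closed loops are

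$$T[Q]=T_1+T_2QT_3,\qquad S[Q]=S_1+S_2QS_3 .$$

All coefficients are stable, and $T_2=P_{12}\Theta$, $T_3=\tilde\Theta P_{21}$, $S_2=P'_{12}\Theta$, $S_3=\tilde\Theta P'_{21}$. The controller has a realization of order $n+\deg Q$ whose closed-loop poles are the poles of $Q$ and $2n$ fixed stable poles.

**(O)** *Order $n$ suffices* [8]. If some stabilizing controller achieves $\|T\|_\infty<\gamma$, then one of order $n$ does.

Our bounds involve the *index* of the channel. On $\mathbb I$, let

$$\rho=\|P'_{12}P_{12}^+\|\,\|P_{21}^+P'_{21}\| .$$

Let $r_\zeta$ be the least nonnegative integer with $\rho=O(|t|^{-r_\zeta})$ near $\zeta$. The index is $r=\max_\zeta r_\zeta$. For Example 1 with scalar signals, it is the highest order of a pole of $P_{22}^2/(P_{12}P_{21})$ on $\mathbb I$.

They also involve the *relaxed value* and the *pointwise value*,

$$\gamma_0=\inf\{\|T[Q]\|_\infty:\ Q\text{ weakly stable}\},\qquad \varphi(\zeta)=\min_X\|T_1(\zeta)+T_2(\zeta)XT_3(\zeta)\|,$$

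where $X$ is a complex matrix. The first allows closed-loop poles on $\mathbb I$, and the second looks at one frequency only. Both are at most $\gamma^*$.

## III. LIMITING CLOSED LOOPS AND CURVES OF CONTRACTIONS

**Lemma 1:** There is a weakly stable $Q^\flat$ with $\|T[Q^\flat]\|_\infty\le\gamma^*$.

*Proof:* By (O), there is a minimizing sequence of closed loops of McMillan degree at most $2n$. By Montel's theorem, a subsequence converges locally uniformly in $\operatorname{Re}s>0$ to some $T^\flat$ bounded by $\gamma^*$. The Hankel matrices of the Taylor coefficients in $(1-s)/(1+s)$ have bounded rank, and this passes to the limit. By Kronecker's theorem $T^\flat$ is rational.

Bring $T_2$ and $T_3$ to Smith form over the ring of stable functions [5], with nonzero diagonal entries $d_i$ and $d'_l$. In these coordinates, entry $(i,l)$ of $T[Q]-T_1$ is a stable multiple of $d_id'_l$, and entries outside this block vanish. Vanishing to a given order at a point of $\operatorname{Re}s>0$ passes to the limit. Dividing the entries of $T^\flat-T_1$ by $d_id'_l$ therefore gives a weakly stable parameter. ∎

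The next lemma shows that two admissible variations can be added at a bilinear cost, although the norm is nonsmooth.

**Lemma 2:** For $i=1,2$, let a matrix function $H_i$ and a real function $g_i$ be real analytic on an open interval around $0$, with $\|H_i\|\le g_i$, $H_i(0)=X$ and $g_i(0)=1$. Then for small $t_1,t_2$,

$$\|H_1(t_1)+H_2(t_2)-X\|\le g_1(t_1)+g_2(t_2)-1+O(|t_1t_2|).$$

*Proof:* The matrices $W_i=\begin{bmatrix}g_iI&H_i\\H_i^*&g_iI\end{bmatrix}$ are positive semidefinite and have a common value $W_0$ at $0$. By Rellich's theorem [18], they have analytic eigenvalues and analytic orthonormal eigenvectors. A nonnegative analytic function has a locally Lipschitz square root. Hence $V_i=W_i(t_i)^{1/2}-W_0^{1/2}=O(|t_i|)$, and

$$W_1(t_1)+W_2(t_2)-W_0=(W_0^{1/2}+V_1+V_2)^2-V_1V_2-V_2V_1\succeq-O(|t_1t_2|)\,I.$$

This is the claim. ∎

**Lemma 3:** Let $\Pi,\Pi'$ be orthogonal projectors, and let $\mathcal L$ be the space of complex matrices $\Pi Y\Pi'$. Let $F,G$ be contractions with $G-F\in\mathcal L$. There is a proper rational $\Gamma(\sigma)$ with values in $F+\mathcal L$ and no pole other than $-1$, such that $\Gamma(0)=G$, $\Gamma(\infty)=F$, and

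$$\|\Gamma(j\tau)\|\le1-\frac{c_G+c_F\tau^2}{1+\tau^2}\qquad(\tau\in\mathbb R). \tag{3}$$

Here $c_G,c_F\ge0$, with $c_G>0$ if $\|G\|<1$ and $c_F>0$ if $\|F\|<1$.

*Proof:* In suitable orthonormal bases, $F+\mathcal L$ consists of the $2\times2$ block matrices with three prescribed blocks. By [12, Thm. 1.2], the set $\mathcal C$ of contractions in it has the form $\{X_c+LYL':\|Y\|\le1\}$. Thus $\mathcal C$ is invariant under the rotations $X\mapsto X^\theta=X_c+e^{j\theta}(X-X_c)$. Put

$$\Gamma(\sigma)=X_c+\frac{(G-X_c)+\sigma^2(F-X_c)}{(1+\sigma)^2}.$$

Then $\Gamma(j\tau)=(G^\theta+\tau^2F^{\theta'})/(1+\tau^2)$ for some $\theta,\theta'$. So (3) holds with $c_X=1-\max_\theta\|X^\theta\|$.

If $\|X\|<1$, then $X$ is interior to $\mathcal C$ in $F+\mathcal L$, and so is every $X^\theta$. Each $X^\theta$ is then a convex combination of $X$, with positive weight, and a point of $\mathcal C$. Hence $\|X^\theta\|<1$, and $c_X>0$ by compactness. ∎

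## IV. NEAR-OPTIMAL CONTROLLERS

**Theorem 1:** There are stabilizing controllers $K_\eta$, of order bounded independently of $\eta$, with $\|T(K_\eta)\|_\infty\le\gamma^*+\eta$. Their closed-loop poles satisfy $-\operatorname{Re}s\gtrsim\eta^2$ and $|s|\lesssim\eta^{-2}$. For every auxiliary channel, with index $r$, they satisfy:

1. If $r=0$, then $\|S(K_\eta)\|_\infty\lesssim1$.
2. If $r\ge1$, then $\|S(K_\eta)\|_\infty\lesssim\eta^{-(2r-1)}$.
3. If $r\ge1$ and $\varphi(\zeta)<\gamma^*$ whenever $r_\zeta\ge1$, then $\|S(K_\eta)\|_\infty\lesssim\eta^{-r}$.
4. If $r\ge1$ and $\gamma_0<\gamma^*$, then $\|S(K_\eta)\|_\infty\lesssim\eta^{-(r-1)}$.

The proof occupies Subsections A–C. It suffices to reach performance $\gamma^*+O(\eta)$ and then rescale $\eta$.

### A. Preparation

Fix a level $\gamma>0$ with $\varphi\le\gamma$ on $\mathbb I$, and a weakly stable $Q^\flat$ such that $T^\flat=T[Q^\flat]$ has norm at most $\gamma$. By Lemma 1 we may take $\gamma=\gamma^*$. Scale $z$ so that $\gamma=1$.

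We may use parameters with complex coefficients. Indeed, replacing $Q(s)$ by $\frac12(Q(s)+\overline{Q(\bar s)})$ increases no closed-loop norm, at most doubles the degree, and adds only conjugate poles.

Put

$$E_2=\Theta^{-1}P_{12}^+,\quad E_3=P_{21}^+\tilde\Theta^{-1},\quad \Pi_2=P_{12}P_{12}^+,\quad \Pi_3=P_{21}^+P_{21}.$$

The rational matrices $\Pi_2,\Pi_3$ are bounded on $\mathbb I$. They are therefore analytic there, with orthogonal projectors as values. Moreover,

$$T_2E_2=\Pi_2,\quad E_3T_3=\Pi_3,\quad \Pi_2T_2=T_2,\quad T_3\Pi_3=T_3,\quad \rho=\|S_2E_2\|\,\|E_3S_3\|. \tag{4}$$

Let $Z$ be the finite set of poles of $Q^\flat,E_2,E_3$ on $\mathbb I$. Let $N\ge2$ be at least the sum of the McMillan degrees of these three matrices. By (4), $r_\zeta\le N$, and $r_\zeta=0$ off $Z$.

Hermite interpolation by polynomials in $(1-s)/(1+s)$ provides the following data.

- Stable scalar functions $\chi_\zeta$, $\zeta\in Z$. The function $1-\chi_\zeta$ vanishes to order at least $N$ at $\zeta$. The function $\chi_\zeta$ does so at the other points of $Z$ and at the poles of $E_2,E_3$ in $\operatorname{Re}s>0$.
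- A stable $Q_0$ such that $G_\zeta=T[Q_0](\zeta)$ has norm $\varphi(\zeta)\le1$ for each $\zeta\in Z$.

Put $F_\zeta=T^\flat(\zeta)$ and $H=T^\flat-T[Q_0]$. Then $H$ is stable and $H=\Pi_2H\Pi_3$. Hence $F_\zeta-G_\zeta$ lies in $\mathcal L_\zeta=\{\Pi_2(\zeta)Y\Pi_3(\zeta)\}$, and Lemma 3 gives a function $\Gamma_\zeta$.

Define $\mathcal P_\zeta X=\chi_\zeta\Pi_2X\Pi_3$. Near $\zeta$,

$$\mathcal P_\zeta X=X+O(|t|\,\|X\|)\qquad(X\in\mathcal L_\zeta). \tag{5}$$

We use the stable cutoff $\kappa(\sigma)=\sigma^N(\sigma+N+1)/(1+\sigma)^{N+1}$, which satisfies

$$|\kappa(j\tau)|\lesssim\min(1,|\tau|^N),\qquad|1-\kappa(j\tau)|\lesssim\min(1,\tau^{-2}). \tag{6}$$

Given scales $\delta_\zeta>0$ and stable matrices $\Delta_\zeta$, let $\kappa_\zeta=\kappa(s_\zeta/\delta_\zeta)$ and

$$Q=Q_0+\Big(1-\sum_\zeta\chi_\zeta\Big)(Q^\flat-Q_0)+\sum_\zeta\kappa_\zeta\chi_\zeta E_2(H+\Delta_\zeta)E_3 . \tag{7}$$

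Every term is stable by the choice of $N$. From (4),

$$T[Q]=T^\flat+\sum_\zeta\mathcal P_\zeta\big[\Delta_\zeta-(1-\kappa_\zeta)(H+\Delta_\zeta)\big], \tag{8}$$

$$\|S[Q]\|\le O(1)+\sum_\zeta|\kappa_\zeta|\,|\chi_\zeta|\,\rho\,\|H+\Delta_\zeta\|\quad\text{on }\mathbb I. \tag{9}$$

Note that $|\chi_\zeta|\rho$ is bounded outside any neighborhood of $\zeta$.

### B. The two-scale construction

Choose

$$\Delta_\zeta=\Gamma_\zeta(s_\zeta/\eta)-F_\zeta,\qquad\delta_\zeta=b_\zeta\eta,$$

with $b_\zeta\in(0,1]$ specified below. Outside a fixed small neighborhood of $\zeta$, its term in (8) is $O(\eta)$ and its term in (9) is $O(1)$. So it suffices to work near one point $\zeta$. We drop the subscript and put $\tau=t/\eta$. Then

$$\|\Delta\|\lesssim\frac1{1+|\tau|},\qquad\|H+\Delta\|\lesssim\min(1,|\tau|), \tag{10}$$

where the second bound holds because $H+\Delta$ vanishes at $\zeta$. By (5), $\mathcal P\Delta=\Delta+O(\eta)$.

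We claim that

$$\|T^\flat+\Delta\|\le1-\frac{c_G}{1+\tau^2}+O(\eta). \tag{11}$$

For bounded $\tau$ this follows from (3), since $T^\flat-F=O(|t|)=O(\eta)$. For large $|\tau|$, apply Lemma 2 with $H_1=T^\flat$, $g_1=1$, and

$$H_2(t_2)=\Gamma(j/t_2),\qquad g_2(t_2)=1-\frac{c_Gt_2^2}{1+t_2^2}.$$

At $t_1=t$ and $t_2=1/\tau$ we have $|t_1t_2|=\eta$, which proves (11).

By (6) and (10),

$$|1-\kappa_\zeta|\,\|H+\Delta\|\lesssim\min(1,b^2/\tau^2)\min(1,|\tau|)\lesssim\frac b{1+\tau^2}.$$

Thus (8) gives, for some constant $C>0$,

$$\|T[Q]\|\le1+\frac{Cb-c_G}{1+\tau^2}+O(\eta).$$

If $\varphi(\zeta)<1$, then $c_G>0$, and we fix a constant $b\le c_G/C$. Otherwise we take $b=\eta$. In both cases $\|T[Q]\|_\infty\le1+O(\eta)$.

If $r_\zeta=0$, the term of $\zeta$ in (9) is bounded. If $r_\zeta\ge1$, then (6) and (10) bound it by a constant times

$$\Big(\frac{|t|}{b\eta}\Big)^{r_\zeta-1}|t|^{-r_\zeta}\,\frac{|t|}\eta=\eta^{-r_\zeta}\,b^{-(r_\zeta-1)} .$$

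This proves items 1–3. The degree of (7) is bounded, and its only moving poles lie at $s_\zeta=-\eta$ and $s_\zeta=-b_\zeta\eta$. By (Y), the assertions on the order and the poles follow.

*Remark.* The construction works at every level above $\gamma_0$ and $\sup\varphi$. It therefore recovers the formula

$$\gamma^*=\max\{\gamma_0,\ \sup\nolimits_{\mathbb I}\varphi\}, \tag{12}$$

versions of which are classical [6], [7].

### C. Slack in the relaxed problem

Now let $\gamma_0<\gamma^*=1$, and start Subsection A with $\|T^\flat\|_\infty<1$. The passage from $F_\zeta$ to $G_\zeta$ can then be made at a scale independent of $\eta$.

**Lemma 4:** The parameter $Q^\flat$ can be modified so that $\|T^\flat\|_\infty\le1$ and $T^\flat(\zeta)=G_\zeta$ for all $\zeta\in Z$. It remains weakly stable, and its poles on $\mathbb I$ lie in $Z$ and have order at most $N$.

*Proof:* Fix $\zeta$ and drop the subscript. For $Y\in\mathcal L$, consider the curve

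$$\Lambda(t)=T^\flat+\mathcal P[G-F+jtY].$$

We have $\Lambda(0)=G$ and $\Lambda'(0)=E+jY$, with $E$ independent of $Y$.

Let the columns of $V$ be an orthonormal basis of $\ker(I-G^*G)$, and put $U=GV$. The matrix $\Pi_3(\zeta)V$ is injective, because $\Pi_3(\zeta)v=0$ implies $Gv=Fv$, while $\|F\|<1$. Likewise $\Pi_2(\zeta)U$ is injective. We can therefore choose $Y\in\mathcal L$ with $U^*\Lambda'(0)V=0$, taking $Y=0$ if $\|G\|<1$. First-order perturbation of the eigenvalues of $\Lambda^*\Lambda$ gives $\|\Lambda(t)\|\le1+Ct^2$.

For small $\delta>0$, put

$$\Delta_\zeta=\Gamma_\zeta(s_\zeta/\delta)-F_\zeta+\frac{s_\zeta}{(1+s_\zeta/\delta)^2}\,Y_\zeta,$$

and add $\sum\chi_\zeta E_2\Delta_\zeta E_3$ to $Q^\flat$. The new parameter has the stated poles. Its closed loop $\tilde T=T^\flat+\sum\mathcal P_\zeta\Delta_\zeta$ equals $G_\zeta$ at $\zeta$.

It remains to bound $\tilde T$. Near $\zeta$, the terms of the other points are $O(\delta t^2)$. With $\tau=t/\delta$, (5) gives

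$$\tilde T=\Lambda(t)+\Gamma(j\tau)-G+O(|t\tau|).$$

By Lemma 2 and (3), there is $\tau_0\in(0,1]$, independent of $\delta$, such that

$$\|\tilde T\|\le1-c_F\tau^2/2+O(\delta\tau^2)\qquad(|\tau|\le\tau_0).$$

For $|\tau|\ge\tau_0$ and $|t|\le t_0$, we have $\tilde T=\Gamma(j\tau)+O(t_0)$. Hence

$$\|\tilde T\|\le1-c_F\tau_0^2/2+O(t_0).$$

Outside the neighborhoods $|t|\le t_0$ we have $\tilde T=T^\flat+O(\delta)$. Since $c_F>0$, choosing first $t_0$ and then $\delta$ small gives $\|\tilde T\|_\infty\le1$. ∎

With this $Q^\flat$, the function $H$ vanishes on $Z$. Use (7) with $\Delta_\zeta=0$ and $\delta_\zeta=\eta$. Near $\zeta$, the error in (8) is

$$O\big(|t|\min(1,\eta^2/t^2)\big)=O(\eta),$$

and it is $O(\eta^2)$ away from $Z$. The term in (9) is bounded if $r_\zeta=0$. Otherwise it is at most a constant times

$$(|t|/\eta)^{r_\zeta-1}|t|^{-r_\zeta}|t|=\eta^{-(r_\zeta-1)}.$$

This family satisfies item 4, and hence items 1–3. Its degree is bounded, and its moving poles lie at $s_\zeta=-\eta$. Theorem 1 is proved. ∎

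### D. Full-order controllers

Let $r_1,r_2\ge1$ be integers bounding the orders of the poles on $\mathbb I$ of $P_{22}P_{12}^+$ and $P_{21}^+P_{22}$, respectively. One can always take $r_1=r_2=2n$. Indeed, by the local Smith–McMillan form, the pole order of a pseudoinverse is at most the highest order of a zero at that point. Poles and zeros of the plant blocks have order at most $n$.

**Corollary 1:** For the stabilizing channel, there are stabilizing controllers of order $n$ with

$$\|T\|_\infty\le\gamma^*+\eta,\qquad\|S\|_\infty\lesssim\eta^{-(2(r_1+r_2)-1)} .$$

*Proof:* Add a disturbance $\beta w'$ to $u$, and add $\alpha y$ to the performance output. The enlarged plant has order $n$ and closed loop

$$\begin{bmatrix}T&\beta G_{12}\\ \alpha G_{21}&\alpha\beta S\end{bmatrix},\qquad G_{12}=P_{12}(I-KP_{22})^{-1},\quad G_{21}=(I-P_{22}K)^{-1}P_{21}.$$

The auxiliary channels $G_{21},G_{12},S$ have indices at most $r_1,r_2,r_1+r_2$. Take $\alpha=c\eta^{2r_1-1/2}$ and $\beta=c\eta^{2r_2-1/2}$.

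At $K_\eta$, Theorem 1 shows that the off-diagonal blocks are $O(\sqrt\eta)$. For small $c$, the last block has norm at most $\gamma^*/2$. The whole matrix therefore has norm at most $\gamma^*+O(\eta)$.

By (O), a controller of order $n$ achieves a bound of the same form. For that controller, $\|S\|_\infty\lesssim1/(\alpha\beta)$. ∎

## V. LOWER BOUNDS

In this section all signals are scalar, and $\zeta$ is a point with $r_\zeta=r\ge1$. Since $\rho=|S_2S_3/(T_2T_3)|$, the product $T_2T_3$ vanishes at $\zeta$ to order at least $r$. Thus $G=T(K)(\zeta)$ does not depend on $K$, and $\varphi(\zeta)=|G|$. If $r\ge2$, the derivative $G'$ of $T(K)$ with respect to $s_\zeta$ at $\zeta$ is also independent of $K$.

The relaxed problem is Nevanlinna–Pick interpolation at the $d$ zeros of $T_2T_3$ in $\operatorname{Re}s>0$, counted with multiplicity. If $\gamma_0>0$, its unique optimal solution $\Phi$ is $\gamma_0$ times a Blaschke product of degree less than $d$ [19].

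**Theorem 2:** In this scalar setting, with controllers of arbitrary order:

(a) If $\gamma_0=\gamma^*$ and $\Phi(\zeta)\ne G$, then $M(\eta)\gtrsim\eta^{-r}$. This applies whenever $|G|<\gamma_0=\gamma^*$.

(b) If the hypotheses of (a) hold and $|G|=\gamma^*$, then $M(\eta)\gtrsim\eta^{-(2r-1)}$.

(c) If $|G|=\gamma^*$, $r\ge2$ and $G'/G\notin(-\infty,0]$, then $M(\eta)\gtrsim\eta^{-(r-1)}$.

*Proof:* Scale so that $\gamma^*=1$, and write $s$ for $s_\zeta$. Let $K$ be stabilizing with $\|T\|_\infty\le1+\eta$, and put $m=1+\|S\|_\infty$. On the axis near $0$,

$$|T-T_1|=|S-S_1|/\rho\lesssim m|s|^r.$$

The maximum principle, applied to $(T-T_1)(1+s)^r/s^r$, gives

$$|T(s)-T_1(s)|\lesssim m|s|^r\qquad(\operatorname{Re}s\ge0). \tag{13}$$

(a) Use the disk variable $v=(1-s)/(1+s)$. Write $\Phi=q^\#/q$, where $q$ has no zeros in the closed disk, $e=\deg\Phi$, and $q^\#(v)=v^e\overline{q(1/\bar v)}$. Let $b$ be the monic polynomial formed from $e+1$ of the $d$ interpolation nodes, and let $b^\#$ be its reflection. The weight $\mu=|q/b|^2$ is positive on the circle, where

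$$(T-\Phi)\,\overline\Phi\,\mu=v\,\frac{T-\Phi}{b}\,\frac{q^2}{b^\#}.$$

The right side is analytic in the closed disk and vanishes at $0$, so its mean is zero. Therefore

$$\int|T-\Phi|^2\mu=\int(|T|^2-1)\mu\lesssim\eta .$$

The point evaluation bound in $H^2$ now gives $|T(x)-\Phi(x)|^2\lesssim\eta/x$ at $s=x\in(0,1]$.

Take $x_1=\ell\eta$ with a large constant $\ell$. Since $\Phi(\zeta)\ne G$, we obtain $|T(x_1)-G|\ge c>0$. As $T_1(x_1)=G+O(\eta)$, (13) yields $m\gtrsim\eta^{-r}$.

(b) The function $h=1+\eta-\operatorname{Re}(\bar GT)$ is harmonic and nonnegative in $\operatorname{Re}s>0$. Since $|T-G|^2\le2h+\eta^2$, we have $h(x_1)\ge c^2/4$. By Harnack's inequality in the half-plane, $h(x)/x$ is nonincreasing.

Take $x_2=\ell'\eta^2$ with $\ell'=12\ell/c^2$. Then

$$3\eta\le h(x_2)\le\eta+|T(x_2)-T_1(x_2)|+O(\eta^2).$$

Hence

$$|T(x_2)-T_1(x_2)|\ge\eta, \tag{14}$$

and (13) yields $m\gtrsim\eta^{1-2r}$.

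(c) Choose a complex number $\sigma$ with $\operatorname{Re}\sigma\ge0$ and $\operatorname{Re}(\sigma G'/G)=3$. At $s=\eta\sigma$ we have $|T_1|\ge1+3\eta-O(\eta^2)$, while $|T|\le1+\eta$. So $|T-T_1|\ge\eta$ there, and (13) yields $m\gtrsim\eta^{1-r}$. ∎

*Example 3. All three exponents.* Let $\lambda>0$, and let $r_1,r_2\ge0$ be integers with $r=r_1+r_2\ge1$. Consider the stabilizing channel of a minimal realization of the stable plant

$$P_{11}=\frac{\lambda+3\lambda s-4(1+\lambda)s^2}{(s+1)^2},\qquad P_{12}=\frac{s^{r_1}(s-1)}{(s+1)^{r_1+1}},$$

$$P_{21}=\frac{s^{r_2}}{(s+1)^{r_2}},\qquad P_{22}=\frac1{s+1}.$$

Its index is $r$, and $0$ is the only point with $r_\zeta\ge1$. There $G=G'=\lambda$. The only interior constraint is $T(1)=-1$, so $\gamma_0=1$ and $\Phi=-1$. By (12), $\gamma^*=\max(1,\lambda)$. Theorems 1 and 2, together with (2), give:

| Case | $M(\eta)$ | $\pi(\varepsilon)$ |
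|---|---|---|
| $\lambda<1$ | $\asymp\eta^{-r}$ | $\asymp\varepsilon^{1/r}$ |
| $\lambda=1$ | $\asymp\eta^{-(2r-1)}$ | $\asymp\varepsilon^{1/(2r-1)}$ |
| $\lambda>1$, $r\ge2$ | $\asymp\eta^{-(r-1)}$ | $\asymp\varepsilon^{1/(r-1)}$ |

At the transition, the exponents $r$ and $r-1$ add. Taking $\lambda=1$ and $r_1,r_2\ge1$ shows that Corollary 1 is sharp as well.

*Remark.* The exponent $2$ in the decay bound of Theorem 1 cannot be lowered for all plants. Take $\lambda=1$ and $\eta$-optimal controllers of bounded order, and let $a$ be the least modulus of a pole of $T-T_1$.

Multiply $T-T_1$ by $\prod(s-p)/(s+\bar p)$, taken over its poles $p$. The product is analytic and uniformly bounded in the left half-plane, and each factor has modulus at least $1/3$ on $|s|\le a/2$. Hence $T-T_1$ is uniformly bounded on that disk.

Either $a\le2x_2$, or Schwarz's lemma and (14) give $\eta\lesssim(\eta^2/a)^r$. In both cases $a\lesssim\eta^{2-1/r}$, and $r$ can be arbitrarily large.

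## VI. STATIC CONTROLLERS

The method of [1] is intended for restricted controller classes. We now show that the exponent can be far worse there, even if the restriction leaves the optimal value unchanged.

**Theorem 3:** For every integer $d\ge2$ there is a plant of order $13d-4$, with one control input and $d+1$ measurements, whose stabilizing channel has the following properties.

1. We have $\gamma^*=1$, and the infimum over static gains is also $1$.
2. Controllers of the plant order achieve $\|T\|_\infty\le1+\eta$ with $\|S\|_\infty\lesssim\eta^{-5}$.
3. Every stabilizing static gain with $\|T\|_\infty\le1+\eta$ has $\|S\|_\infty\gtrsim\eta^{-2^{d-2}}$.

Consequently the price over static gains is $\gtrsim\varepsilon^{1/2^{d-2}}$.

*Proof:* *The plant.* Let $\nu=3d-1$ and $K=(k_0,\dots,k_d)$. Split $\{1,\dots,\nu\}$ into the nodes

$$a_i=2i-1\ \ (1\le i\le d),\qquad b_i=2i\ \ (1\le i<d),\qquad c_i=2d-1+i\ \ (1\le i\le d).$$

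By interlacing,

$$f_0(x)=\frac{\prod_i(b_i-x)}{\prod_i(a_i-x)}=\sum_i\frac{h_i}{a_i-x}\qquad\text{with all }h_i>0 .$$

For $1\le l\le d$, let

$$f_l(x)=\frac1{c_l-x}+\frac1{x-b_{l-1}}+\sum_i\frac{\beta_{li}}{a_i-x},$$

omitting the middle term for $l=1$. Choose the $\beta_{li}$ so that the constant Laurent coefficient of $f_l$ at $b_i$ is $-1$ if $i=l$, and $0$ otherwise. This is possible because Cauchy matrices have full rank. Put

$$e(x)=1-\sum_{i=1}^{d-1}\frac{k_i}{x-b_i},\qquad f(x)=\sum_{l=0}^dk_lf_l(x).$$

Near $b_i$,

$$f(x)=-k_i+\frac{k_{i+1}}{x-b_i}+O(\|K\|\,|x-b_i|). \tag{15}$$

Define

$$p_0(s)=\prod_{i=1}^\nu(s^2+i),\qquad p_K(s)=p_0(s)\big[e(-s^2)+sf(-s^2)\big].$$

Then $p_K$ is a monic polynomial of degree $2\nu$, affine in $K$. Let $w$ and $u$ be scalar, $z=(w,u)^T$, and

$$P_{22}=-\frac{\nabla_Kp_K}{p_0},\qquad P_{21}=\frac{p_0(s)}{(s+1)^{2\nu+d}}\,(1,s,\dots,s^d)^T .$$

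Realize these two columns separately in controller form. The plant has order $4\nu+d=13d-4$, and its closed-loop characteristic polynomial is $p_K(s)(s+1)^{2\nu+d}$. Moreover,

$$T=\begin{bmatrix}1\\ g\end{bmatrix},\qquad g=\frac{p_0^2\sum_lk_ls^l}{(s+1)^{2\nu+d}\,p_K},\qquad S=-\frac{\nabla_Kp_K}{p_K}. \tag{16}$$

*Stability near $K=0$.* For small $K$, the even part of $p_K$ has $\nu$ distinct positive roots $\xi$ in the variable $x=-s^2$. They are the $a_i$, the $c_i$, and

$$\xi_i=b_i+k_i(1+O(\|K\|)).$$

Write $f/e=\sum_\xi m_\xi/(\xi-x)$. By the Hermite–Biehler criterion in partial fraction form [20], $p_K$ is Hurwitz if and only if all $m_\xi$ are positive. Up to factors $1+O(\|K\|)$, these coefficients are

$$k_0h_i+\sum_{l\ge1}\beta_{li}k_l\ \text{ at }a_i,\qquad k_i\ \text{ at }c_i,\qquad k_i^2(1+O(\|K\|))-k_{i+1}\ \text{ at }\xi_i. \tag{17}$$

For the last one, multiply both $f$ and $e$ by $x-b_i$ and use (15).

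*Item 1.* Every controller has $\|T\|_\infty\ge1$. Take $k_0=\tau$, $k_1=\tau^2$, and $k_{i+1}=k_i^2/2$ for $i\ge1$. By (17), this gain is stabilizing for small $\tau>0$. In particular, the plant is stabilizable and detectable.

On the axis $e$ and $f$ are real, so (16) gives

$$|g(j\omega)|\lesssim\tau\,\frac{|p_0(j\omega)|}{(1+\omega^2)^\nu\max(|e|,|\omega f|)} .$$

The fraction is bounded where $|e|\ge1/8$. Where $|e|<1/8$, some $i$ has $k_i/(x-b_i)\in[3/4,5/4]$. There $|p_0|\lesssim k_i$, and (15) gives $|f|\ge k_i/4$, so the fraction is again bounded. Hence $\|g\|_\infty\to0$ as $\tau\to0$.

*Item 2.* On $\mathbb I$, the column $P_{22}$ has at most simple poles, and $P_{21}$ has only simple zeros. Since $P_{12}=(0,1)^T$, Corollary 1 applies with $r_1=1$ and $r_2=2$.

*Item 3.* If $K$ is stabilizing and $\|T\|_\infty\le1+\eta$, then $|g|\lesssim\sqrt\eta$ in the right half-plane. Evaluating (16) at $s=1,\dots,d+1$ and inverting a Vandermonde matrix gives

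$$\|K\|\lesssim\sqrt\eta\,(1+\|K\|).$$

Thus $\|K\|\lesssim\sqrt\eta$, and (17) applies. It gives $0<k_{i+1}<2k_i^2$ for $1\le i<d$, whence

$$0<2k_d<(2k_1)^{2^{d-1}}\lesssim\eta^{2^{d-2}}.$$

At $s=j\sqrt{c_d}$ we have $p_K=k_d\,\partial p_K/\partial k_d\ne0$. By (16), $\|S\|_\infty\ge1/k_d$. ∎

## VII. CONCLUSION

We have determined the worst-case price of the stabilizing channel, in terms of its index, for plants with $\gamma^*>0$ and controllers of unrestricted order. A fixed small weight costs nothing when $r=0$. For $r\ge1$, a weight of order $\eta^{2r-1}$ always keeps the loss below $\eta$, and some plants require it. For $r\ge2$, this worst case can occur only when the relaxed value ties with the pointwise value at a singular frequency. Controllers of the plant order still admit weights of order $\eta^{O(n)}$, whereas static gains can require $\eta^{2^{\Omega(n)}}$.

These statements concern global infima, with constants that depend on the plant. They do not describe the iterates of a local method. We have not determined the exact exponent of every individual plant, nor the controller order at which the exponential behavior disappears.
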